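# Multi-set low-rank factorizations with an unknown shared structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deterministic methods for blind source separation rely on known equations for the columns of a factor matrix. We show that several data sets can replace this knowledge. Each noiseless data set has $I$ rows and mixes, with full column rank, $R$ generic sources and $Q$ generic interference vectors. No source appears twice. The data sets share only an unknown irreducible algebraic cone that contains the sources and spans $\mathbb C^I$. We prove that finitely many data sets determine the cone, among cones of its dimension and degree, together with all sources, if and only if $R+Q$ is at most its codimension. We then analyze an algorithm that alternates sums and intersections of lifted subspaces. It uses exact arithmetic and needs only three integer parameters. For $Q=0$, fixed $\epsilon>0$ and large $I$, it separates $I^{1-\epsilon}$ sources per data set in polynomial time, for every cone of bounded dimension and polynomially bounded degree. For uniform arrays of fixed dimension with an arbitrary unknown nonsingular coupling matrix, it separates $(1-\epsilon)I$ sources in polynomial time from $O(\log I)$ data sets. This asymptotically matches the limit for a perfectly calibrated array. Both guarantees have versions with interference.**

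***Index Terms*—blind source separation, multi-set factorization, subspace intersection, self-calibration, canonical polyadic decomposition, uniqueness.**

## I. Introduction

A factorization

$$\mathbf X=\mathbf M\mathbf S^T\in\mathbb C^{I\times K} \tag{1}$$

with full column rank factors determines $\mathrm{range}(\mathbf M)$, but not the columns of $\mathbf M$. Deterministic separation methods find the columns by intersecting this range with a known nonlinear set. Examples are an array manifold [1], the constant modulus vectors [2], and the rank-one matrices, which lead to the canonical polyadic decomposition (CPD) [3]. General algebraic varieties are treated in [4], and the bounds for rank-one matrices are improved in [5].

All of these methods take the nonlinear set as input. In this paper we ask whether it is enough that such a set *exists*. For one data set it is not, because an unknown nonsingular transformation of the set can carry the columns of $\mathbf M$ to any basis of $\mathrm{range}(\mathbf X)$. For several data sets the answer changes.

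### A. Overview of the model

*1) Shared components with known structure:* Sørensen and Sidiropoulos [6] studied the views

$$\mathbf X^{(n)}=[\mathbf M,\mathbf C^{(n)}]\mathbf S^{(n)T},\qquad n\in\{1,\dots,N\}, \tag{2}$$

where $\mathbf C^{(n)}$ is interference and the columns of $\mathbf M$ obey known monomial equations. They intersect the ranges of the views, as in generalized canonical correlation analysis [7]. They then linearize the equations in a space of symmetric tensors and finish with a CPD.

*2) Unshared components with unknown structure:* We give up both the shared factor and the known equations. Consider

$$\mathbf X^{(n)}=[\mathbf M^{(n)},\mathbf C^{(n)}]\mathbf S^{(n)T}\in\mathbb C^{I\times K_n},\qquad n\in\{1,\dots,N\}, \tag{3}$$

where $\mathbf M^{(n)}$ has $R\ge1$ columns, called sources, $\mathbf C^{(n)}$ has $Q\ge0$ columns, and $R+Q\le I$. We assume throughout:

- **(A1)** All sources lie on one unknown set $\mathcal M\subsetneq\mathbb C^I$. It is an irreducible cone, defined by homogeneous polynomials, and it spans $\mathbb C^I$.
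- **(A2)** Every $\mathbf S^{(n)}$ has full column rank.
- **(A3)** The sources and interference vectors form a generic point of $\mathcal M^{NR}\times(\mathbb C^I)^{NQ}$.

The task is to find every $\mathbf M^{(n)}$, up to scaling and ordering of its columns. No independence or other statistical property of $\mathbf S^{(n)}$ is assumed.

*a) Example 1:* A uniform $I_1\times\cdots\times I_D$ array, with all $I_j\ge2$, has $I=I_1\cdots I_D$ sensors. Its response to a far-field emitter is

$$\mathbf m=\boldsymbol\Phi\,\mathbf v(\mathbf z),\qquad \mathbf v(\mathbf z)=(z_1^{u_1}\cdots z_D^{u_D})_{0\le u_j<I_j}. \tag{4}$$

The matrix $\boldsymbol\Phi$ models gains, phases and mutual coupling. We let it be any unknown nonsingular $I\times I$ matrix. The cone $\mathcal M$ is the closure of the set of multiples of (4). Each view is a scene with $R$ simultaneous emitters in new, unknown directions.

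*b) Example 2:* An array of arbitrary geometry is commonly modeled by expanding its sensor responses in a truncated Fourier series [8]. Suppose that the $I$ responses are unknown, linearly independent trigonometric polynomials of degree at most $G$ in each of two angles. They generate a cone $\mathcal M$ of dimension at most three.

*3) Related work:* Array self-calibration usually restricts $\boldsymbol\Phi$, for instance to a diagonal or banded form [9], [10], or uses emitters in known directions [11]. The closest precedent for our method is the work of Ongie et al. [12], who learn a variety from individual points with missing entries by lifting them to a tensor space. Lifting also improves robust subspace recovery [13]. Kaminski and Teicher [14] recover a curve from lines that meet it. In (3) no individual point is observed, and a view can fill almost all of $\mathbb C^I$. We know of no earlier polynomial-time separation guarantee in this setting.

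### B. Organization and contributions of the paper

Write $P=R+Q+1$ throughout.

- Section II determines the uniqueness threshold for every cone satisfying (A1), given its dimension and degree. The threshold is $R+Q\le I-\dim\mathcal M$, which is also the bound that the trisecant lemma gives for a *known* cone.
- Section III presents the algorithm and a nonasymptotic guarantee for its quadratic version.
- Section IV proves polynomial-time recovery when $P^2\le RI^{1-\epsilon}$ and $I$ is large, for all cones of bounded dimension and polynomially bounded degree.
- Section V proves polynomial-time recovery in Example 1, with $D$ fixed and $I$ large, when $R\ge\epsilon I$ and $P^2\le(1-\epsilon)RI$. For $Q=0$ the ratio $R/I$ can thus approach one.

All results concern noiseless data and exact linear algebra, including eigenvalue decomposition (EVD). The exponents of the running times in Sections IV and V depend on $\epsilon$.

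### C. Notation

Put $U_n=\mathrm{range}(\mathbf X^{(n)})$. We regard symmetric tensors as polynomials in vectors. Thus $\mathrm{Sym}^k(U)$ is spanned by the commutative products of $k$ vectors from $U$, and $\mathbf m^k$ corresponds to $\mathbf m\otimes\cdots\otimes\mathbf m$. Define

$$L_k=\mathrm{span}\{\mathbf m^k:\mathbf m\in\mathcal M\},\qquad h(k)=\dim L_k. \tag{5}$$

The annihilator of $L_k$ consists of the equations of $\mathcal M$ of degree $k$, so $h$ is the Hilbert function of $\mathcal M$. It is nondecreasing, and $h(1)=I$. By irreducibility, the $k$-th powers of $h(k)$ generic points of $\mathcal M$ form a basis of $L_k$.

Generic means outside a proper algebraic subset. In the two examples this has probability one when the angles and the interference have a joint density. All properties considered below are constructible, so generic objects may be chosen one after another. We also use semicontinuity: in an irreducible family of subspaces of constant dimension, the intersection with a fixed subspace is smallest for a generic member.

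Let $Z\subseteq V_1\oplus\cdots\oplus V_m$ be a subspace. Its *echelon piece* $Z_j\subseteq V_j$ consists of the $j$-th components of those elements of $Z$ whose first $j-1$ components vanish. For subspaces $F_j\subseteq V_j$,

$$\sum_j\dim Z_j=\dim Z,\qquad \dim\Big(Z\cap\bigoplus_jF_j\Big)\le\sum_j\dim(Z_j\cap F_j). \tag{6}$$

When each $V_j$ is spanned by one monomial, the $\dim Z$ nonzero pieces give the *leading monomials* of $Z$.

### D. Reduction to CPD

Let $k\ge2$ and let $\mathbf M=[\mathbf m_1,\dots,\mathbf m_R]$ have full column rank. Any basis of $\mathrm{span}(\mathbf m_1^k,\dots,\mathbf m_R^k)$ has the form $(\mathbf M\odot\cdots\odot\mathbf M)\mathbf F^T$, with $\mathbf F$ nonsingular and $\odot$ the Khatri–Rao product. Grouping the first $k-1$ factors gives a third-order CPD with three full column rank factors. It is unique and can be computed by an EVD [15]. It therefore suffices to find this span for each view.

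## II. Uniqueness when the structure is unknown

Let $d=\dim\mathcal M$. We use three classical facts about an irreducible cone that spans $\mathbb C^I$.

- **(F1)** The tangent spaces at two generic points span a space of dimension at least $\min(d+2,I)$. This combines the lemmas of Terracini and Palatini [16, Ch. 1].
- **(F2)** The span of $K\le I-d$ generic points meets the cone only in the multiples of those points. This is the trisecant lemma [17, Prop. 2.6].
- **(F3)** A generic subspace of dimension greater than $I-d$ is spanned by its intersection with the cone [18, Lecture 18].

### A. A generic view misses every competing structure

Fix an irreducible cone $\mathcal M'\ne\mathcal M$ with $\dim\mathcal M'\le d$. We claim that

$$\mathrm{span}(\mathbf p_1,\dots,\mathbf p_K)\cap\mathcal M'=\{\mathbf0\} \tag{7}$$

for $K\le I-d$ generic points of $\mathcal M$. The argument adapts the classical proof of (F2). For $K=1$ the claim holds because $\mathcal M\not\subseteq\mathcal M'$.

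*1) Two points:* Here $d\le I-2$. Suppose that the span of a generic pair $\mathbf p,\mathbf q\in\mathcal M$ meets $\mathcal M'$ nontrivially. Neither point lies on $\mathcal M'$. Hence $\mathbf p+\lambda\mathbf q\in\mathcal M'$ for a finite, nonempty set of nonzero values $\lambda$. Near a generic pair, one such value is a holomorphic function of $(\mathbf p,\mathbf q)$.

The map $(c,\mathbf p,\mathbf q)\mapsto c(\mathbf p+\lambda\mathbf q)$ takes values in $\mathcal M'$. The image $Y$ of its differential at $c=1$ therefore has dimension at most $d$. Now $Y+\mathrm{span}(\mathbf p,\mathbf q)$ contains the tangent spaces of $\mathcal M$ at $\mathbf p$ and $\mathbf q$. Its dimension is at most $d+1$, because $\mathbf p+\lambda\mathbf q\in Y$. This contradicts (F1).

*2) More points:* Let $K\ge3$ and let $\pi$ be the quotient map by a generic $\mathbf p_1\in\mathcal M$. Since $\mathbf p_1\notin\mathcal M'$, the set $\pi(\mathcal M')$ is a closed irreducible cone of dimension at most $d$.

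The closure of $\pi(\mathcal M)$ has dimension $d$. Otherwise $\mathcal M$ would be invariant under translation by its generic points, and hence linear. By the two-point case, this closure differs from $\pi(\mathcal M')$. Induction, with $I-1$ and $K-1$ in place of $I$ and $K$, shows that a vector in the intersection (7) is a multiple of $\mathbf p_1$. It is then zero.

*3) Interference:* Meeting $\mathcal M'$ only in $\mathbf0$ is an open condition on a subspace. If $R+Q\le I-d$, it holds by (7) when the interference vectors are specialized to generic points of $\mathcal M$. It therefore holds for a generic view.

### B. From one view to finitely many

*1) Sufficiency:* Let $R+Q\le I-d$. The irreducible cones with the dimension and degree of $\mathcal M$ form an open subset of a Chow variety [18, Lecture 21], of some finite dimension $\nu$. Meeting a given subspace nontrivially is a closed condition on this family.

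Consider the members other than $\mathcal M$ that meet all views chosen so far. Pick one member from each irreducible component of this set. By Section II-A, the next generic view misses all the picked members, so the dimension of the set drops. After $\nu+1$ views the set is empty, and $\mathcal M$ is determined.

To determine the sources, project from $\mathrm{range}(\mathbf C^{(n)})$. Since $Q<I-d$, this generic projection is finite and birational on $\mathcal M$, and its image has codimension at least $R$. Generic points of the image have one preimage. Applying (F2) to the image shows that $U_n\cap\mathcal M$ consists of the multiples of the $R$ sources.

*2) Necessity:* Let $R+Q>I-d$, and take a generic nonsingular matrix $\boldsymbol\Psi$. By (F3), every $U_n$ has a basis on $\boldsymbol\Psi\mathcal M$. Any $R$ of these basis vectors can serve as sources and the others as interference. However, $\boldsymbol\Psi\mathcal M$ contains none of the true sources.

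We have proved the following.

**Theorem 2.1:** Consider (3) under (A1)–(A3), and allow as competing structures all irreducible cones with the dimension and degree of $\mathcal M$. If

$$R+Q\le I-\dim\mathcal M \tag{8}$$

and $N\ge\nu+1$, then $\mathcal M$ is unique, and every $\mathbf M^{(n)}$ is unique up to scaling and ordering of its columns. If (8) fails, then neither is unique, for any $N$.

## III. A lifted subspace intersection approach

### A. The algorithm

Fix $k\ge2$. The lifted view $\mathrm{Sym}^k(U_n)$ contains $R$ directions of the unknown space $L_k$, namely the powers of its sources. These directions change from view to view, so intersecting the lifted views would lose them. However, a batch of

$$B=\lceil h(k)/R\rceil \tag{9}$$

views contains enough source powers to span $L_k$. We therefore keep a subspace $W\supseteq L_k$, intersect it with each lifted view of a new batch, and add the results.

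---

**Algorithm 1** Lifted subspace intersection for (3).

**Input:** Integers $k,B,T$ and views $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ with $N\ge BT$.

1. Set $W_0=\mathrm{Sym}^k(\mathbb C^I)$.
2. For $t=1,\dots,T$, compute $W_t=\sum_{n=(t-1)B+1}^{tB}\big(W_{t-1}\cap\mathrm{Sym}^k(U_n)\big)$.
3. For every $n$, compute a basis of $W_T\cap\mathrm{Sym}^k(U_n)$.
4. Obtain $\mathbf M^{(n)}$ from the CPD of this basis, as in Section I-D.

**Output:** $W_T$ and $\mathbf M^{(1)},\dots,\mathbf M^{(N)}$.

---

The cost is polynomial in $I^k$ and the size of the data. The integers $k,B,T$ play the role of model orders and are the only prior information used. We say that the algorithm *succeeds* if $W_T=L_k$ and all $\mathbf M^{(n)}$ are recovered. It then also returns the equations of $\mathcal M$ of degree $k$.

### B. Analysis of one round

Assume $P\le I$, and fix a subspace $W$ with $L_k\subseteq W\subseteq\mathrm{Sym}^k(\mathbb C^I)$.

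*1) The excess of a subspace:* Take linearly independent points $\mathbf p_1,\dots,\mathbf p_P\in\mathcal M$. The *width* of a monomial in these points is the number of distinct points in it. Let $E$ be the span of the degree-$k$ monomials of width at least two. For generic points, define

- $e(W)=\dim(W\cap E)$;
- $s(W)$, the largest width of a monomial that has a nonzero coefficient in some element of $W\cap E$, with $s(W)=0$ if $e(W)=0$.

Both quantities are monotone in $W$. Since $\mathcal M^P$ is irreducible and invariant under permutations, if a monomial occurs generically, then so do all its permutations.

*2) The recursion:* We claim that a generic view $U$ satisfies

$$\dim\big(W\cap\mathrm{Sym}^k(U)\big)\le R+e(W). \tag{10}$$

By semicontinuity it suffices to find one such view. Take generic $\mathbf p_1,\dots,\mathbf p_P$, with span $U^+$ and coordinates $x_1,\dots,x_P$. Use the sources $\mathbf p_1,\dots,\mathbf p_R$ and the interference vectors $\mathbf p_{R+q}+\mathbf p_P$, $1\le q\le Q$. The resulting view $U$ is the kernel in $U^+$ of $\varphi=x_P-\sum_qx_{R+q}$.

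Let $F$ be the span of $\mathbf p_1^k,\dots,\mathbf p_P^k$. Since $F\subseteq W$,

$$W\cap\mathrm{Sym}^k(U^+)=F\oplus(W\cap E).$$

If $\sum_r\lambda_r\mathbf p_r^k\in\mathrm{Sym}^k(U)$, contraction with $\varphi$ gives $\sum_r\lambda_r\varphi(\mathbf p_r)\mathbf p_r^{k-1}=\mathbf 0$. Hence $\lambda_r=0$ for $r>R$. Thus $\dim(F\cap\mathrm{Sym}^k(U))=R$, which proves (10).

Each batch is generic relative to the subspace computed from the earlier batches. Its $BR\ge h(k)$ source powers span $L_k$. By induction and (10),

$$L_k\subseteq W_t\subseteq W_{t-1},\qquad \dim W_t\le h(k)+B\,e(W_{t-1}). \tag{11}$$

If $e(W_{T-1})=0$, then $W_T=L_k$ and $e(L_k)=0$. By (10), step 3 then returns exactly the span of the source powers in every view. Hence

$$e(W_{T-1})=0\quad\Longrightarrow\quad\text{Algorithm 1 succeeds.} \tag{12}$$

*3) The excess is a small fraction of the dimension:* The next two estimates are in the spirit of Green's hyperplane restriction theorem [19] and the independence argument in [4].

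Choose a basis $\mathbf b_1,\dots,\mathbf b_I$ of generic points of $\mathcal M$. Let $Z\subseteq W$ consist of the elements in which no pure power $\mathbf b_i^k$ occurs. For each $P$-subset of the basis, the corresponding space $W\cap E$ lies in $Z$. So at least $e(W)$ leading monomials of $Z$ involve only points of that subset.

A fixed monomial of width at least two has this property, for a uniformly random $P$-subset, with probability at most $(P/I)^2$. Averaging gives

$$e(W)\le(P/I)^2\dim W. \tag{13}$$

*4) A small subspace has no excess:* Let $s=s(W)\ge2$. Reserve $P-s$ basis points. For each $s$-subset $S$ of the other $I-P+s$ points, $W$ contains a polynomial $\mathbf f_S$ in $S$ and the reserved points, in which a monomial with support exactly $S$ occurs. This monomial occurs in no other $\mathbf f_{S'}$. The polynomials are therefore independent, and

$$\dim W\ge\binom{I-P+s}{s}\ge\binom{I-P+2}{2}. \tag{14}$$

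### C. Quadratic lifting

Take $k=2$ and suppose that $BP^2\le(1-\eta)I^2$, so that $P<I$. Relations (11) and (13) give

$$\dim W_t\le h(2)/\eta+(1-\eta)^tI^2.$$

The last term is at most one when $t\ge2\eta^{-1}\ln I$. If also $2h(2)\le\eta(I-P)^2$, then

$$\dim W_t\le\tfrac12(I-P)^2+1<\binom{I-P+2}{2}.$$

By (14) the excess vanishes, and (12) yields the following.

**Theorem 3.1:** Consider (3) under (A1)–(A3). Let $0<\eta<1$ and $B=\lceil h(2)/R\rceil$. If

$$\begin{cases}BP^2\le(1-\eta)I^2,\\ 2h(2)\le\eta(I-P)^2,\end{cases} \tag{15}$$

then Algorithm 1 succeeds with $k=2$ and $T=\lceil2\eta^{-1}\ln I\rceil+1$.

### D. Illustrative examples

*1) A linear array:* In Example 1 with $D=1$ we have $h(2)=2I-1$. For $Q=0$ and large $I$, Theorem 3.1 covers all $R\le0.44I$.

With fewer sources, one batch can suffice. Let $I=100$, $R=25$ and $Q=0$, so that $B=8$. Then

$$\dim W_1\le199+8\binom{26}{2}=2799<2850=\binom{76}{2}.$$

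Hence $e(W_1)=0$. After eight unlabeled scenes, every further generic scene can be separated, whatever the nonsingular coupling matrix.

*2) Hidden Kronecker products:* Let $I=2^D$, and let the sources be Kronecker products of $D$ vectors of length two, multiplied by an unknown nonsingular matrix. Then $h(2)=3^D$. For $Q=0$ and large $D$, Theorem 3.1 covers $R\le(4/3)^D/10$, which is about $I^{0.415}/10$.

## IV. Structures of polynomial degree

The cone in Example 2 need not satisfy any quadratic equation. We must then take $k>2$, and $B$ can be a large power of $I$. To compensate, we strengthen (14).

### A. A stronger lower bound on the dimension

Let $J=\lfloor I/(2k)\rfloor$, and assume $P\le J/2$ and $s=s(W)\ge2$. We will show that

$$\dim W\ge\frac12\,h(\lceil k/s\rceil)\Big(\frac{I}{8k^2}\Big)^{s-1}. \tag{16}$$

Fix a monomial of width $s$ that occurs generically in $W\cap E$. One of its exponents, say $a$, is at least $\lceil k/s\rceil$. We will let the point carrying this exponent range over about $h(a)$ positions, instead of only $I$.

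*1) Choice of the points:* Take a basis of generic points of $\mathcal M$, and set a random $J$-subset of them to zero. Each leading monomial of $L_a$ survives with probability at least $1-aJ/I\ge1/2$. So for some subset, say $\mathbf b_1,\dots,\mathbf b_J$, at least $h(a)/2$ of them survive.

Let $\pi$ be the quotient map by the span of this subset. Then the powers $\pi(\mathbf m)^a$, $\mathbf m\in\mathcal M$, span a space of dimension $H\ge h(a)/2$. Choose further generic points $\mathbf q_1,\dots,\mathbf q_H\in\mathcal M$, so that the $\pi(\mathbf q_i)^a$ are independent.

Reserve $P-s$ of the points $\mathbf b_1,\dots,\mathbf b_J$. For each $i$ and each $(s-1)$-subset $S$ of the others, $W$ contains a polynomial $\mathbf f_{i,S}$ in $\mathbf q_i$, $S$ and the reserved points. We choose it so that a monomial $\mathbf q_i^a\mathbf w_S$ occurs, where $\mathbf w_S$ has support exactly $S$.

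*2) Independence:* Extend $\mathbf v\mapsto\pi(\mathbf v)\otimes1+1\otimes\mathbf v$ multiplicatively to polynomials, and keep the part of degree $a$ in the first factor. This is a linear map that does not depend on $i$ or $S$. By Taylor's formula it sends $\mathbf f_{i,S}$ to

$$\pi(\mathbf q_i)^a\otimes\frac1{a!}\frac{\partial^a\mathbf f_{i,S}}{\partial\mathbf q_i^a}, \tag{17}$$

where $\mathbf q_i,\mathbf b_1,\dots,\mathbf b_J$ are treated as independent variables.

For fixed $i$ the second factors in (17) are independent, because $\mathbf w_S$ occurs only in the one indexed by $S$. The first factors are independent by construction. Hence all $\mathbf f_{i,S}$ are independent, and

$$\dim W\ge H\binom{J-P+s}{s-1}\ge\frac{h(a)}2\Big(\frac J{2k}\Big)^{s-1}.$$

Since $J\ge I/(4k)$, this proves (16).

### B. Choice of the lifting order

Fix $c\ge1$ and $0<\epsilon<1$, and put

$$b=\lceil c/\epsilon\rceil+1,\qquad \ell=\lceil2c/\epsilon\rceil,\qquad k^*=b^\ell. \tag{18}$$

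Assume $h(k^*)\le I^c$. Among the ratios $h(b^i)/h(b^{i-1})$, $1\le i\le\ell$, one is at most $I^{\epsilon/2}$. Take $k=b^i$ for that index. Then

$$h(k)\le I^{\epsilon(s-1)-\epsilon/2}\,h(\lceil k/s\rceil),\qquad 2\le s\le k. \tag{19}$$

For $s\le b$ this follows from the choice of $i$. For $s>b$ it follows from $h(k)\le I^c$ and $\epsilon(s-1)\ge c+\epsilon$.

Now assume $P^2\le RI^{1-\epsilon}$. This implies $P\le I^{1-\epsilon}$, so (16) applies for large $I$. It also gives $P^s/R\le I^{(1-\epsilon)(s-1)}$ for $s\ge2$.

Suppose that $s=s(W_{t-1})\ge2$. There are at most $(kP)^s$ monomials of width at most $s$, and $B\le2h(k)/R$. By (11) and (19),

$$\dim W_t\le3k^k\,h(k)\frac{P^s}{R}\le3k^k\,h(\lceil k/s\rceil)\,I^{s-1-\epsilon/2}. \tag{20}$$

For large $I$ this is smaller than the right side of (16). Hence $s(W_t)<s(W_{t-1})$. Since $s(W_0)\le k$, we obtain $e(W_{k-1})=0$. By (12) we have proved the following.

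**Theorem 4.1:** Fix $c\ge1$ and $0<\epsilon<1$, and let $k^*$ be given by (18). There is a constant $I_0(c,\epsilon)$ with the following property. Consider (3) under (A1)–(A3), with $I\ge I_0$. If

$$\begin{cases}h(k^*)\le I^c,\\ (R+Q+1)^2\le R\,I^{1-\epsilon},\end{cases} \tag{21}$$

then Algorithm 1 succeeds for some $k\le k^*$, with $B$ given by (9) and $T=k$. It needs at most $2k^*I^c$ views and runs in polynomial time.

An irreducible cone of dimension $d$ and degree $\delta$ satisfies $h(k)\le\delta\binom{k+d-1}{k}\le\delta d^k$ [20]. The first condition in (21) therefore holds whenever $\delta\le I^{c-1}$ and $d\le I^{1/k^*}$. For large $I$, this includes every cone of bounded dimension and polynomially bounded degree. In Example 2 we have $h(k)\le(2kG+1)^2$, so any polynomially bounded $G$ is allowed. For $Q=0$, applying the theorem with $\epsilon/2$ covers all $R\le I^{1-\epsilon}$.

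## V. Uniform arrays with almost as many sources as sensors

We return to Example 1. Algorithm 1 commutes with nonsingular transformations of $\mathbb C^I$, so we may take $\boldsymbol\Phi$ to be the identity in the analysis. Then

$$h(a)=I\prod_{j=1}^D\big(1+(a-1)\beta_j\big),\qquad\beta_j=1-1/I_j\in[1/2,1). \tag{22}$$

In particular, $aI/2\le h(a)\le a^DI$. Fix $D$ and $0<\epsilon<1$, and assume

$$R\ge\epsilon I,\qquad P^2\le(1-\epsilon)RI. \tag{23}$$

This implies $P\le(1-\epsilon)I$. Constants in $O(\cdot)$ may depend on $D$, $\epsilon$ and $k$.

### A. A refined bound on the excess

For a tuple $\alpha=(\alpha_1,\dots,\alpha_s)$ of positive integers with sum $k$, put

$$\theta_\alpha=\prod_{i=1}^s\frac{P}{h(\alpha_i)}.$$

Let $\theta$ be the maximum of $\theta_\alpha$ over all such tuples with $s\ge2$. We will replace (13) by

$$e(W)\le\big(\theta+O(I^{-1/D})\big)\dim W. \tag{24}$$

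We may assume $s=s(W)\ge2$. Consider

$$V=\bigoplus_\alpha L_{\alpha_1}\otimes\cdots\otimes L_{\alpha_s}, \tag{25}$$

where $\alpha$ has exactly $s$ parts. Permutations of the $s$ factors act on $V$. Let $V^{\rm sym}$ be the invariant subspace, and let $\mu:V^{\rm sym}\to\mathrm{Sym}^k(\mathbb C^I)$ multiply the factors. For generic $\mathbf p_1,\dots,\mathbf p_P\in\mathcal M$, put

$$F_a=\mathrm{span}(\mathbf p_1^a,\dots,\mathbf p_P^a),\qquad F_\alpha=F_{\alpha_1}\otimes\cdots\otimes F_{\alpha_s}.$$

We need two estimates. Appendix A shows that every fixed subspace $Z\subseteq L_{\alpha_1}\otimes\cdots\otimes L_{\alpha_s}$ satisfies

$$\dim(Z\cap F_\alpha)\le\theta_\alpha\dim Z+s^2P^{s-1}. \tag{26}$$

Appendix B shows that $\mu$ is almost injective:

$$\dim\ker\mu=O(I^{s-1/D}). \tag{27}$$

Let $E_s\subseteq E$ be spanned by the monomials of width exactly $s$. No larger width occurs in $W\cap E$, and there are $O(I^{s-1})$ monomials of smaller width. Thus

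$$e(W)\le\dim(W\cap E_s)+O(I^{s-1}).$$

Every element of $E_s$ has a preimage under $\mu$ in $\bigoplus_\alpha F_\alpha$, obtained by symmetrizing its monomials. Apply (6) to $\mu^{-1}(W)$, and then apply (26) to its echelon pieces. This gives

$$\dim(W\cap E_s)\le\theta\dim\mu^{-1}(W)+O(I^{s-1}).$$

By (27), it follows that $e(W)\le\theta\dim W+O(I^{s-1/D})$. Finally, (14) gives $\dim W\ge(\epsilon I/k)^s$, which proves (24).

### B. Choice of the lifting order

For $0\le\beta\le1$,

$$\prod_{i=1}^s\big(1+(\alpha_i-1)\beta\big)\ge1+(k-s)\beta\ge\frac{k-s+1}{k}\big(1+(k-1)\beta\big).$$

Together with (22) and $P\le(1-\epsilon)I$, this yields

$$\theta_\alpha\le\frac{P^2}{I\,h(k)}\,\psi(s),\qquad\psi(s)=(1-\epsilon)^{s-2}\Big(\frac{k}{k-s+1}\Big)^D. \tag{28}$$

The function $\log\psi$ is convex on $[2,k]$. As $k\to\infty$, we have $\psi(2)\to1$ and $\psi(k)\to0$. We can therefore fix $k=k(D,\epsilon)\ge10/\epsilon$ such that $\psi\le1+\epsilon/5$ on $[2,k]$.

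Since $h(k)\ge kR/2$, we also have $B\le(1+\epsilon/5)h(k)/R$. By (23) and (28),

$$B\theta\le(1+\epsilon/5)^2(1-\epsilon)\le1-\epsilon/2. \tag{29}$$

Moreover, $B=O(1)$ because $R\ge\epsilon I$. For large $I$, relations (11) and (24) now give

$$\dim W_t\le h(k)+(1-\epsilon/4)\dim W_{t-1}.$$

After $\lceil4k\epsilon^{-1}\ln I\rceil$ rounds, the dimension is at most $4h(k)/\epsilon+1=O(I)$. By (14), a nonzero excess would require dimension at least $\epsilon^2I^2/2$. The excess therefore vanishes for large $I$, and (12) gives our last result.

**Theorem 5.1:** For every $D\ge1$ and $0<\epsilon<1$ there are constants $k$ and $I_0$ with the following property. Consider (3) under (A2) and (A3), with sources of the form (4), an arbitrary unknown nonsingular $\boldsymbol\Phi$, and $I\ge I_0$. If

$$\begin{cases}R\ge\epsilon I,\\ (R+Q+1)^2\le(1-\epsilon)RI,\end{cases} \tag{30}$$

then Algorithm 1 succeeds with $B$ given by (9) and $T=\lceil4k\epsilon^{-1}\ln I\rceil+1$. It needs $O(\log I)$ views and runs in polynomial time.

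For $Q=0$ and large $I$, every $R\le(1-\epsilon)I$ is now covered. Theorem 3.1 handles $R$ up to a small constant fraction of $I$, and Theorem 5.1, with a smaller $\epsilon$, handles the rest. No method can handle $R=I$, even with $\boldsymbol\Phi$ known, because then $U_n=\mathbb C^I$. Table I collects the resulting bounds.

| Unknown structure | Uniqueness | Polynomial time |
|---|---|---|
| Uniform array, $D$ fixed | $R\le I-D-1$ | $R\le(1-\epsilon)I$ |
| Example 2, $G$ polynomially bounded | $R\le I-3$ | $R\le I^{1-\epsilon}$ |
| Bounded dimension $d$, polynomially bounded degree | $R\le I-d$ | $R\le I^{1-\epsilon}$ |
| Linearly transformed rank-one $m\times m$ matrices | $R\le(m-1)^2$ | not covered |

TABLE I. Sufficient conditions for $Q=0$, fixed $\epsilon$, large $I$ and sufficiently many generic views.

## VI. Conclusion

Several data sets can replace prior knowledge of the structure of a factor matrix, even when they have no component in common. Given the dimension and degree of the structure, generic uniqueness holds up to the trisecant bound. Alternating sums and intersections of lifted views separates $I^{1-\epsilon}$ sources in polynomial time for structures of bounded dimension and polynomial degree, and $(1-\epsilon)I$ sources for uniform arrays with arbitrary nonsingular coupling.

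We have not analyzed noise, and the lifting orders in Sections IV and V are too large for practical use when $\epsilon$ is small. Constant modulus and finite alphabet constraints fall outside (A1). It remains open whether the bound $(1-\epsilon)I$ extends to every cone of bounded dimension and degree $O(I)$, and whether the last row of Table I admits an efficient algorithm.

## Appendix A
## Proof of the tensor product bound (26)

All factors of $F_\alpha$ are built from the same points, so they cannot be chosen independently. We use nested random bases instead.

Order the factors so that $h_i=h(\alpha_i)$ satisfies $h_1\ge\cdots\ge h_s$, and put $h_{s+1}=P$. Let $\Omega_1$ be a set of $h_1$ generic points of $\mathcal M$. For $j=1,\dots,s$, choose a uniformly random subset $\Omega_{j+1}\subseteq\Omega_j$ of size $h_{j+1}$. The powers $\mathbf q^{\alpha_j}$, $\mathbf q\in\Omega_j$, form a basis of $L_{\alpha_j}$. We build $F_\alpha$ from the points of $\Omega_{s+1}$.

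Expand the first factor in the basis given by $\Omega_1$. This splits $Z$ into echelon pieces $Z_{\mathbf q}\subseteq L_{\alpha_2}\otimes\cdots\otimes L_{\alpha_s}$, $\mathbf q\in\Omega_1$. Split each piece using $\Omega_2$, and continue. After $j$ steps we have pieces $Z_\omega$, $\omega\in\Omega_1\times\cdots\times\Omega_j$, which depend only on $\Omega_1,\dots,\Omega_j$. After $s$ steps every piece has dimension zero or one. Repeated use of (6) gives

$$\dim(Z\cap F_\alpha)\le\sum_{\omega\in\Omega_{s+1}^s}\dim Z_\omega. \tag{31}$$

Tuples with a repeated point contribute at most $s^2P^{s-1}$ to (31). Let $a_j$ be the sum of $\dim Z_\omega$ over tuples of $j$ distinct points of $\Omega_{j+1}$, and let $a_0=\dim Z$.

Condition on $\Omega_1,\dots,\Omega_j$. By (6), the sum over tuples of $j$ distinct points of $\Omega_j$ is at most $a_{j-1}$. Each such tuple lies in $\Omega_{j+1}$ with probability at most $(h_{j+1}/h_j)^j$. Consequently,

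$$\mathbb E\,a_s\le\dim Z\prod_{j=1}^s\Big(\frac{h_{j+1}}{h_j}\Big)^j=\frac{P^s}{h_1\cdots h_s}\dim Z=\theta_\alpha\dim Z.$$

Some choice of $\Omega_{s+1}$ therefore satisfies (26). By semicontinuity, so does a generic choice of $P$ points. ∎

## Appendix B
## Proof of the kernel bound (27)

We may assume that $I_1$ is the largest side of the array, so that $I_1\ge I^{1/D}$. We may also assume $I_1>2k^2$. Let $\mathcal A$ be the box of exponents in (4), and let $\mathbf e$ be its first unit vector.

*1) Dual formulation:* Introduce variables $\tau_i\in\mathbb C$ and $\mathbf z_i\in\mathbb C^D$, $1\le i\le s$. The dual $V^*$ of (25) can be identified with the span of the monomials

$$\prod_{i=1}^s\tau_i^{\alpha_i}\mathbf z_i^{\mathbf u_i},$$

where $\mathbf u_i$ is a sum of $\alpha_i$ elements of $\mathcal A$. The coordinates of $\sum_i\tau_i\mathbf v(\mathbf z_i)$ are

$$\sigma_{\mathbf u}=\sum_{i=1}^s\tau_i\mathbf z_i^{\mathbf u},\qquad\mathbf u\in\mathcal A.$$

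Multiplication has the same image on $V$ as on $V^{\rm sym}$. Up to nonzero multinomial factors, its transpose sends a form $f$ of degree $k$ to the part of $f((\sigma_{\mathbf u})_{\mathbf u\in\mathcal A})$ that is divisible by $\tau_1\cdots\tau_s$. Let $\Gamma$ be the space of polynomials that are forms of degree $k$ in the $\sigma_{\mathbf u}$, $\mathbf u\in\mathcal A$, and are divisible by $\tau_1\cdots\tau_s$. Then

$$\mathrm{rank}\,\mu\ge\dim\Gamma. \tag{32}$$

*2) A slightly smaller box:* Shorten the first side of $\mathcal A$ by $2k^2$, and call the result $\mathcal A'$. Let $Y\subseteq V^*$ be the space defined like $V^*$, but with $\mathcal A'$ in place of $\mathcal A$. By (22), its codimension is $O(I^s/I_1)$. It is invariant under permutations of the index $i$, so

$$\dim Y^{\rm sym}\ge\dim V^{\rm sym}-O(I^{s-1/D}). \tag{33}$$

Let $y_i$ be the first coordinate of $\mathbf z_i$, and let $\Delta=\det(y_i^{\,j})_{0\le j<s,\,1\le i\le s}$. We will show that

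$$\Delta^{2k}\,Y^{\rm sym}\subseteq\Gamma. \tag{34}$$

Multiplication by $\Delta^{2k}$ is injective, so (32)–(34) imply (27).

*3) Proof of (34):* The space $Y$ is spanned by monomials

$$g=\prod_{i=1}^s\tau_i\mathbf z_i^{\mathbf u_i}\prod_{r=1}^{k-s}\tau_{i_r}\mathbf z_{i_r}^{\mathbf w_r},\qquad\mathbf u_i,\mathbf w_r\in\mathcal A'.$$

For $\mathbf w\in\mathcal A'$ we have $\sigma_{\mathbf w+j\mathbf e}=\sum_iy_i^{\,j}\tau_i\mathbf z_i^{\mathbf w}$, $0\le j<s$. By Cramer's rule, $\Delta\tau_i\mathbf z_i^{\mathbf w}$ is a combination of these $s$ sums. Its coefficients are polynomials of degree at most $s-1$ in each of $y_1,\dots,y_s$.

Apply this to the last $k-s$ factors of $g$. It follows that $\Delta^{2k-1}g$ is a linear combination of terms

$$\Pi\cdot\prod_{i=1}^s\tau_i\mathbf z_i^{\mathbf u_i+d_i\mathbf e},\qquad0\le d_i\le(2k-1)(s-1), \tag{35}$$

where $\Pi$ is a product of $k-s$ of the $\sigma_{\mathbf u}$, $\mathbf u\in\mathcal A$.

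Let $\bar g$ be the sum of all permutations of $g$. Since $\Delta^{2k-1}$ is alternating, $\Delta^{2k-1}\bar g$ is the signed sum of all permutations of $\Delta^{2k-1}g$. Since $\Pi$ is symmetric, this signed sum turns (35) into $\Pi\cdot\det(\tau_i\mathbf z_i^{\mathbf u_l+d_l\mathbf e})_{i,l}$. Multiplying once more by $\Delta$ gives

$$\Pi\cdot\Delta\cdot\det\big(\tau_i\mathbf z_i^{\mathbf u_l+d_l\mathbf e}\big)_{i,l}=\Pi\cdot\det\big(\sigma_{\mathbf u_l+(d_l+j)\mathbf e}\big)_{j,l}.$$

All exponents on the right lie in $\mathcal A$, because $d_l+j\le2k(s-1)\le2k^2$. Hence $\Delta^{2k}\bar g$ is a form of degree $k$ in the $\sigma_{\mathbf u}$. It is divisible by $\tau_1\cdots\tau_s$, and the polynomials $\bar g$ span $Y^{\rm sym}$. This proves (34). ∎
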